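# A Short Proof of the Moreau–Rockafellar Type Theorem for Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be real topological vector spaces, with $Y$ ordered by a convex cone $C$ having nonempty interior. Let $F_1, F_2$ be $C$-convex set-valued functions with nonempty values on a convex set $E\subseteq X$, and suppose that $F_1$ is connected at an interior point of $E$. A theorem of L.-J. Lin states that every weak subgradient of $F_1+F_2$ is a sum of weak subgradients of $F_1$ and $F_2$. We prove it by separating the origin from a single convex subset of $X\times\mathbb R$. The proof uses no linear functional on $Y$, no polar cone, and no scalar sum rule.

## 1. INTRODUCTION

Let $F_1,F_2\colon E\to 2^Y$ be $C$-convex with nonempty values on a convex set $E$, where $\operatorname{int}C\ne\emptyset$. For $u\in E$ and $z_i\in F_i(u)$, we consider the inclusion

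$$\partial_w(F_1+F_2)(u;z_1+z_2)\subseteq \partial_wF_1(u;z_1)+\partial_wF_2(u;z_2). \tag{1}$$

Lin [7, Theorem 3.1] proved (1) when $F_1$ is connected at a point of $\operatorname{int}E$, and used it to derive optimality conditions and duality theorems. For later work on subgradients of set-valued functions, see Taa [10] and Peng, Lee, Rong, and Yang [8].

The two routes to (1) known to us both pass through a positive functional on $Y$. Lin separates an epigraph from a reflected epigraph in $X\times Y$. One must then identify the separating constant, show that the $Y$-component of the functional is nonzero, determine its sign on $C$ and on $\operatorname{int}C$, and choose a vector that normalizes it.

The other route is linear scalarization. It is used by El Maghri and Laghdir [5] for vector functions, and by Durea and Florea [4, Proposition 3.13] for a different subdifferential of set-valued functions. To obtain (1) in this way, one separates in $Y$, checks that the scalarized functions satisfy the hypotheses of the classical Moreau–Rockafellar theorem, applies that theorem, and lifts the result back to $Y$. The classical theorem itself contains a second separation argument.

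In this paper we restrict the problem to a line $\mathbb Re\subseteq Y$ instead of mapping $Y$ onto $\mathbb R$. The vector $e$ is chosen before the separation, directly from the connectedness hypothesis, so that $(\theta,1)$ is an interior point of the relevant convex subset of $X\times\mathbb R$. A separating hyperplane through the origin is then the graph of some $x^*\in X^*$, and the operator $\langle x^*,\cdot\rangle e$ gives both weak subgradients. All the steps concerning a functional on $Y$ disappear, and the only result quoted is the separation of a point from a convex set.

Several ingredients come from earlier work. Giving the two summands independent arguments and recording their difference is the standard perturbation device of convex duality; see [2, Remark 2.34] and [9, Corollary 11]. Here it is used without a value function or conjugates. Measuring vectors along a fixed direction is the idea behind the scalarization of Gerth and Weidner [6]. Operators of the form $\langle x^*,\cdot\rangle e$, and the initial translation to the origin, already occur in [7]. The theorem is Lin's, and our contribution is the shorter proof.

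## 2. PRELIMINARY

All spaces are real topological vector spaces, with zero element $\theta$. They need not be locally convex or Hausdorff. We write $B(X,Y)$ for the continuous linear operators from $X$ to $Y$, and $X^*=B(X,\mathbb R)$.

Fix a convex cone $C\subseteq Y$ and assume that

$$P=\operatorname{int}C\neq\emptyset.$$

Then $P$ is open and convex, and $C+P\subseteq P$. A point $y_0$ of a set $A\subseteq Y$ is *weakly minimal* in $A$ if $y_0\notin A+P$. In the following definitions, $E\subseteq X$ is convex and $F\colon E\to2^Y$. Sums of set-valued functions are taken pointwise.

DEFINITION 1 [3]. $F$ is *$C$-convex* if

$$\lambda F(v)+(1-\lambda)F(v')\subseteq F(\lambda v+(1-\lambda)v')+C$$

whenever $v,v'\in E$ and $0\le\lambda\le1$.

DEFINITION 2 [11]. For $u\in E$ and $z\in F(u)$, the *weak subdifferential* $\partial_wF(u;z)$ consists of those $T\in B(X,Y)$ for which $z-T(u)$ is weakly minimal in $\bigcup_{v\in E}(F(v)-T(v))$. Equivalently,

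$$z+T(v-u)\notin F(v)+P\qquad\text{for all }v\in E. \tag{2}$$

DEFINITION 3 [11]. $F$ is *connected* at $u_0\in E$ if some continuous $H\colon E\to Y$ satisfies $H(v)\in F(v)$ for all $v$ near $u_0$.

We use the following form of the Hahn–Banach theorem.

SEPARATION THEOREM. *Let $K$ be a convex subset of a real topological vector space, with $\theta\notin K$ and $w\in\operatorname{int}K$. Then there is a continuous linear functional $\Lambda$ with $\Lambda\ge0$ on $K$ and $\Lambda(w)=1$.*

The usual statement [1, Theorem 5.67] gives a nonzero $\Lambda$ with $\Lambda\geq0$ on $K$. A nonzero linear functional has no local minimum, so $\Lambda(w)>0$ and we may rescale.

## 3. MAIN RESULTS

THEOREM 3.1 [7]. *Let $E\subseteq X$ be convex, and let $F_1,F_2\colon E\to2^Y$ be $C$-convex with nonempty values. Suppose that $F_1$ is connected at some $u_0\in\operatorname{int}E$. Then (1) holds for all $u\in E$, $z_1\in F_1(u)$, and $z_2\in F_2(u)$.*

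*Proof.* Let $T\in\partial_w(F_1+F_2)(u;z_1+z_2)$. Replace $E$ and $u_0$ by $E-u$ and $u_0-u$, and replace $F_1(v)$ and $F_2(v)$ by

$$F_1(u+v)-z_1-T(v)\qquad\text{and}\qquad F_2(u+v)-z_2.$$

These continuous affine changes preserve the hypotheses. Now $\theta\in F_1(\theta)\cap F_2(\theta)$, and by (2) the assumption on $T$ reads

$$\theta\notin F_1(v)+F_2(v)+P\qquad\text{for all }v\in E. \tag{3}$$

Let $H$ be as in Definition 3 for $F_1$ at $u_0$. Choose $b\in F_2(u_0)$ and $e\in H(u_0)+b+P$, and put

$$K=\{(v_1-v_2,\,t)\in X\times\mathbb R\mid v_1,v_2\in E,\ \ te\in F_1(v_1)+F_2(v_2)+P\}.$$

This set has three properties.

(a) *$K$ is convex.* The condition on $(v_1,v_2,t)$ is preserved under convex combinations, since $F_1,F_2$ are $C$-convex, $P$ is convex, and $C+C+P\subseteq P$.

(b) *$(\theta,0)\notin K$.* This is (3).

(c) *$(\theta,1)\in\operatorname{int}K$.* For $(x,t)$ near $(\theta,1)$ we have $u_0+x\in E$, $H(u_0+x)\in F_1(u_0+x)$, and, by continuity, $te-H(u_0+x)-b\in P$. Take $v_1=u_0+x$ and $v_2=u_0$.

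The separation theorem gives a functional $\Lambda(x,t)=t-\langle x^*,x\rangle$, with $x^*\in X^*$, which is nonnegative on $K$. Since $P$ is open, $(x,t)\in K$ implies $(x,t-\varepsilon)\in K$ for small $\varepsilon>0$. Hence $\langle x^*,x\rangle<t$ on $K$, and no point $(x,\langle x^*,x\rangle)$ lies in $K$. For the operator $S=\langle x^*,\cdot\rangle e\in B(X,Y)$, this says that

$$S(v_1-v_2)\notin F_1(v_1)+F_2(v_2)+P\qquad\text{for all }v_1,v_2\in E. \tag{4}$$

Taking first $v_2=\theta$ and then $v_1=\theta$, we get

$$S(v)\notin F_1(v)+P,\qquad -S(v)\notin F_2(v)+P\qquad\text{for all }v\in E.$$

For the original functions, these relations mean by (2) that $T+S\in\partial_wF_1(u;z_1)$ and $-S\in\partial_wF_2(u;z_2)$. The sum of these two operators is $T$. ∎

The inclusion (1) can be strict [7, Remark 2 after Corollary 3.2]. Relation (4) identifies exactly which sums belong to its left side.

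COROLLARY 3.2. *Under the hypotheses of Theorem 3.1, $T\in\partial_w(F_1+F_2)(u;z_1+z_2)$ if and only if $T=T_1+T_2$ for some $T_1,T_2\in B(X,Y)$ satisfying*

$$z_1+z_2+T_1(v_1-u)+T_2(v_2-u)\notin F_1(v_1)+F_2(v_2)+P\qquad\text{for all }v_1,v_2\in E.$$

*Proof.* Necessity is (4), written for the original functions with $T_1=T+S$ and $T_2=-S$. For sufficiency, take $v_1=v_2$ and use (2). ∎

*Remark 1.* Pointedness of $C$, which is assumed in [7], was not used. The function $H$ need only be defined near $u_0$ and continuous at $u_0$. Moreover, $F_1$ and $F_2$ may be $C$-convex with nonempty values on different convex sets $E_1$ and $E_2$, provided that $u\in E_1\cap E_2$ and $u_0\in(\operatorname{int}E_1)\cap E_2$. In that case let $v$ range over $E_1\cap E_2$ in (3), and let $v_i$ range over $E_i$ afterwards. For $Y=\mathbb R$ and $C=\mathbb R_+$, the same lines therefore prove the nontrivial inclusion of the classical Moreau–Rockafellar theorem under its continuity hypothesis.

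*Remark 2.* Theorem 3.1 in turn implies the Hahn–Banach theorem, so every proof needs a principle of that strength. Let $p$ be sublinear on a real vector space $X$. It is continuous for the seminorm $\max\{p(v),p(-v)\}$. Take $E=X$, $Y=\mathbb R$, $C=\mathbb R_+$, $F_1(v)=\{p(v)\}$, and $F_2(v)=\{p(-v)\}$. Since $p(v)+p(-v)\ge0$, we have $0\in\partial_w(F_1+F_2)(\theta;0)$. By (1), $\partial_wF_1(\theta;0)\ne\emptyset$; that is, $p$ has a linear minorant.

EXAMPLE. Let $E=X=\mathbb R$, $Y=\mathbb R^2$, and $C=\mathbb R^2_+$. Consider the functions $F_1(v)=\{(-v,2v)\}$ and $F_2(v)=\{(2v,-v)\}$ from the example of L. S. Yang reproduced in [7]. The operator $T(v)=(0,2v)$ is a weak subgradient of their sum at $u=0$. With $u_0=0$ and $e=(1,1)$, the construction gives

$$K=\{(v_1-v_2,t)\mid t>2v_2-v_1,\ t>-v_2\}=\{(x,t)\mid t>-x/2\}.$$

Thus $S(v)=(-v/2,-v/2)$, and $T$ is the sum of the weak subgradients $v\mapsto(-v/2,3v/2)$ of $F_1$ and $v\mapsto(v/2,v/2)$ of $F_2$.

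## REFERENCES

1. C. D. Aliprantis and K. C. Border, "Infinite Dimensional Analysis: A Hitchhiker's Guide," 3rd ed., Springer, Berlin, 2006.
2. F. J. Aragón Artacho, J. M. Borwein, V. Martín-Márquez, and L. Yao, Applications of convex analysis within mathematics, arXiv:1302.1978, 2013.
3. J. Borwein, Multivalued convexity and optimization: A unified approach to inequality and equality constraints, *Math. Programming* **13** (1977), 183–199.
4. M. Durea and E.-A. Florea, Subdifferential calculus and ideal solutions for set optimization problems, arXiv:2311.15644, 2023.
5. M. El Maghri and M. Laghdir, Pareto subdifferential calculus for convex vector mappings and applications to vector optimization, *SIAM J. Optim.* **19** (2009), 1970–1994.
6. C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* **67** (1990), 297–320.
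7. L.-J. Lin, Optimization of set-valued functions, *J. Math. Anal. Appl.* **186** (1994), 30–51.
8. J. W. Peng, H. W. J. Lee, W. D. Rong, and X. M. Yang, Hahn–Banach theorems and subgradients of set-valued maps, *Math. Methods Oper. Res.* **61** (2005), 281–297.
9. S. Simons, The asymmetric sandwich theorem, arXiv:1108.5604, 2011.
10. A. Taa, Subdifferentials of multifunctions and Lagrange multipliers for multiobjective optimization, *J. Math. Anal. Appl.* **283** (2003), 398–415.
11. T. Tanino and Y. Sawaragi, Conjugate maps and duality in multiobjective optimization, *J. Optim. Theory Appl.* **31** (1980), 473–499.
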